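\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\rg}{r_{\mathrm{goal}}}
\newcommand{\rb}{r_{\mathrm{back}}}
\newcommand{\ro}{r_{\mathrm{obs}}}

\title{Reward in Installments:\\ A Short Proof that Tiered Reward is Pareto-optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reward function for a goal--obstacle task should never make an agent choose a policy when another one is both quicker and safer. Zhou, Sundara Raman, Sowerby, and Littman showed that a class of reward functions called Tiered Reward has this property in every environment. In this work, we give a one-paragraph proof of their theorem. We replace each terminal reward by an endless stream of equal installments with the same discounted value. A dominating policy then earns at least as much in expectation at every timestep, and strictly more at some timestep. The proof uses one geometric series and does not require episodes to end. The same device proves their theorem for $k$ tiers, after a necessary correction to its statement.
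\end{abstract}

\section{Introduction}

In reinforcement learning, a designer has preferences about outcomes, while the agent maximizes a discounted sum of rewards. For tasks with goals and obstacles, \citet{zhou} connect the two. They order policies by the probabilities of having reached a goal, and of having hit an obstacle, by each deadline. Their main theorem says that two inequalities among the reward values force every reward-maximizing policy to be Pareto-optimal in this order.

The theorem takes some work because the two sides keep time differently. The order asks what has happened \emph{by} time $t$, but a terminal reward is paid for what happens \emph{at} time $t$. The original proof passes from one to the other with two monotonicity calculations and two summations by parts. We ask instead: \textit{can the same return be paid on a schedule that already matches the order?} It can. If terminal rewards are paid in installments, the payment at time $t$ depends only on whether a goal or an obstacle has been reached by then, and policies can be compared term by term.

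We make two contributions. First, we use this observation to prove the main theorem at full strength (Theorem~\ref{thm:three}). The whole proof is the first paragraph of Appendix~\ref{apdx:three}, and it invokes no earlier result. Second, we apply it to the companion theorem on $k$ tiers (Theorem~\ref{thm:multi}).

\section{Related Work}

\paragraph{Pareto-optimal rewards: }
The model, the policy order, and the theorems are due to \citet{zhou}, whose numbering we keep. Theirs is the only earlier proof of Theorem~\ref{thm:three} that we know, and Section~\ref{sec:compare} compares it with ours. Our last step is the classical observation that a maximizer of a positively weighted sum of objectives is Pareto-optimal; see, for example, \citet{geoffrion}.

\paragraph{Lump sums and reward streams: }
Trading a lump sum for a constant stream is the perpetuity formula, and we claim no credit for it. It is familiar from the retirement formulation of bandit problems \citep{whittle}. \citet{yin} give a terminal state the value $v$ by paying $(1-\gamma)v$ there at every step, and \citet{ashkenazi} use the same sum to compute discounted reachability payoffs. Closest to our calculation, \citet[Section~3.1]{chatterjee} express a discounted reach--avoid objective as the probability of success by an independent geometric deadline. That is our identity~\eqref{eq:value} in the case where only the goal is rewarded. What we add is the use of this standard exchange on goals and obstacles together, which turns the Tiered Reward condition into the positivity of two coefficients.

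\section{Problem Setting}

Fix a Markov Decision Process (MDP) with state space $S$, an initial state $s_0$, a reward function $R:S\to\mathbb{R}$, and a discount factor $\gamma\in(0,1)$. The \emph{return} of a trajectory is $\sum_t\gamma^tR(s_t)$. The \emph{value} $V^\pi$ of a policy $\pi$ is its expected return, and $\pi$ is \emph{optimal} if it maximizes $V^\pi$. Policies may be randomized and history-dependent, and the state and action spaces need not be finite.

\begin{definition}\label{def:mdp}
$k$-Tier MDP: An MDP has \emph{$k$ tiers} if $R$ takes values $r_1<\dots<r_k$. Tier $d$ is the set $S_d$ of states with reward $r_d$.
\end{definition}

For $k=3$, the tiers are the obstacles, the background, and the goals, with rewards $\ro$, $\rb$, and $\rg$. Obstacles and goals are absorbing. As in the original proof, this means that the agent collects the reward of such a state once and the episode ends. An episode may also remain in the background forever. Appendix~\ref{apdx:three} notes how to handle absorbing states that keep paying.

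\section{Policy Ordering}

Let $G_t^\pi$ be the probability that $\pi$ reaches a goal at or before time $t$, and let $O_t^\pi$ be the corresponding probability for obstacles. These are the partial sums $\sum_{i\le t}g_i$ and $\sum_{i\le t}o_i$ of \citet{zhou}. A policy $\pi$ \emph{dominates} $\pi'$ if
\[
G_t^{\pi}\ge G_t^{\pi'}\quad\text{and}\quad O_t^{\pi}\le O_t^{\pi'}\qquad\text{for all }t=0,1,2,\dots,
\]
and at least one of these inequalities is strict. Including $t=\infty$ changes nothing: weak inequalities pass to the limit, and a strict inequality in the limit forces one at a finite time. A policy is \emph{Pareto-optimal} if no policy dominates it.

\section{Tiered Reward in Installments}

The designer's aim is to rule out dominated policies however the agent breaks ties.

\begin{definition}
Pareto-optimal rewards: We call $R$ \emph{Pareto-optimal} if every policy that is optimal for $R$ is Pareto-optimal.
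\end{definition}

\subsection{The Case of $3$ Tiers}

\begin{definition}
Tiered Reward: The reward function of a $3$-Tier MDP with absorbing goals and obstacles is a \emph{Tiered Reward} if
\begin{equation}\label{eq:tiered}
\ro<\frac{\rb}{1-\gamma}<\rg .
\end{equation}
\end{definition}

\begin{theorem}[\citealp{zhou}]\label{thm:three}
Every Tiered Reward on a $3$-Tier MDP is Pareto-optimal. Indeed, $V^\pi>V^{\pi'}$ whenever $\pi$ dominates $\pi'$.
\end{theorem}

The proof is in Appendix~\ref{apdx:three}, and its idea is to read \eqref{eq:tiered} as
\[
(1-\gamma)\ro<\rb<(1-\gamma)\rg .
\]
Receiving $r$ once is worth the same as receiving $(1-\gamma)r$ at every step from then on. So these three numbers are what an agent earns per step after failing, while still wandering, and after succeeding. At any given time, a dominating policy is no less likely to be earning the highest rate and no more likely to be earning the lowest.

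\subsection{Extending to $k$ Tiers}

With more tiers, policies are compared by how much time they spend in each one.

\begin{definition}
Tiered Reward for $k>3$: The reward function of a $k$-Tier MDP with $S_k$ absorbing is a \emph{Tiered Reward} if
\[
r_1<\frac{r_2}{1-\gamma}<\dots<\frac{r_k}{(1-\gamma)^{k-1}}\le 0 .
\]
\end{definition}

Here we follow the convention of the original $k$-tier proof, in which an absorbed agent stays in its state and collects the reward at every step. Let $N_t^d(\pi)=\sum_{i=0}^t\Pr_\pi(s_i\in S_d)$ be the expected number of visits to tier $d$ up to time $t$.

\begin{theorem}[\citealp{zhou}, with corrected statement]\label{thm:multi}
Let $\pi^*$ be optimal for a Tiered Reward on a $k$-Tier MDP. No policy $\pi$ satisfies
\[
N_t^1(\pi)\le N_t^1(\pi^*)\quad\text{and}\quad N_t^d(\pi)\ge N_t^d(\pi^*)\qquad\text{for all }t\ge0,\ 2\le d\le k,
\]
with at least one inequality strict.
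\end{theorem}

The proof, in Appendix~\ref{apdx:multi}, pays every reward in installments. The printed statement differs from ours in two ways. It omits strictness, which is needed to exclude $\pi=\pi^*$. It also speaks of first visits, although its proof counts all visits. Appendix~\ref{apdx:example} shows that the first-visit version is false.

\section{Comparison with the Original Proof}\label{sec:compare}

To prove Theorem~\ref{thm:three}, \citet[Appendix~A]{zhou} group trajectories by when and where they end. They compute the returns $f_t^g$ and $f_t^o$ of ending at time $t$ in a goal or an obstacle, show that $f_t^g$ decreases, and show that $f_t^o$ increases. They then rearrange two infinite series by parts to bring out the cumulative probabilities. Their final expression is equivalent to the difference of our identity~\eqref{eq:value} for two policies. We read that identity off the payment schedule, so the auxiliary sequences, both monotonicity arguments, and both rearrangements disappear.

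The shorter route also avoids a subtlety. Put $c=\rb/(1-\gamma)$. The original formula for the value leaves out the contribution $c(1-G^\pi_\infty-O^\pi_\infty)$ of episodes that never end. The original summations by parts leave out boundary terms, which need not vanish because $f_t^g$ and $f_t^o$ tend to $c$. The two omissions cancel in the difference of values, so the conclusion is correct, but a complete proof along those lines must check this. In our proof, an endless episode is paid $\rb$ at every step and needs no separate treatment.

\section{Conclusion}

When terminal rewards are paid in installments, the value of a policy becomes a constant plus a weighted sum of the quantities $G_t^\pi$ and $-O_t^\pi$ that define domination. The Tiered Reward condition says exactly that all the weights are positive. This accounts for the Pareto guarantee. It does not address the fast learning that \citet{zhou} observe in experiments.

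\appendix

\section{Proof of Theorem~\ref{thm:three}}\label{apdx:three}

\begin{proof}
By \eqref{eq:tiered}, the numbers $a=(1-\gamma)\rg-\rb$ and $b=\rb-(1-\gamma)\ro$ are positive. Replace a terminal reward $r$ received at time $\tau$ by a payment of $(1-\gamma)r$ at every time $t\ge\tau$. No trajectory's return changes, because
\begin{equation}\label{eq:geom}
\gamma^\tau r=\sum_{t=\tau}^{\infty}\gamma^t(1-\gamma)r .
\end{equation}
The payment at time $t$ is now $\rb+a$ if a goal has been reached by then, $\rb-b$ if an obstacle has, and $\rb$ otherwise. Payments are bounded and $\gamma<1$, so we may take expectations term by term:
\begin{equation}\label{eq:value}
V^\pi=\sum_{t=0}^{\infty}\gamma^t\bigl(\rb+a\,G_t^\pi-b\,O_t^\pi\bigr).
\end{equation}
If $\pi$ dominates $\pi'$, every term is at least as large for $\pi$ as for $\pi'$, and some term is strictly larger. Hence $V^\pi>V^{\pi'}$, and no dominated policy is optimal.
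\end{proof}

\paragraph{Other readings of the model: }
If absorbing states pay their reward at every step, no replacement is needed. Then \eqref{eq:value} holds with $a=\rg-\rb$ and $b=\rb-\ro$, which are positive by Definition~\ref{def:mdp}. One might also let $g_t$ and $o_t$ count an absorbed agent at all later times, so that domination compares $\sum_{i\le t}G_i^\pi$ and $\sum_{i\le t}O_i^\pi$. By \eqref{eq:geom},
\[
\sum_{t=0}^\infty\gamma^tG_t^\pi=(1-\gamma)\sum_{t=0}^\infty\gamma^t\sum_{i\le t}G_i^\pi,
\]
and likewise for $O$. The weights remain positive, so the theorem holds under these readings too.

\section{Proof of Theorem~\ref{thm:multi}}\label{apdx:multi}

\begin{proof}
Apply \eqref{eq:geom} to every reward along the trajectory. The payment at time $t$ becomes $(1-\gamma)\sum_{i\le t}R(s_i)$, whose expectation is $(1-\gamma)\sum_d r_dN_t^d(\pi)$. Payments are bounded in absolute value by a constant times $t+1$, so we may again take expectations term by term. Since $\sum_dN_t^d(\pi)=t+1$,
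\[
V^\pi=(1-\gamma)\sum_{t=0}^\infty\gamma^t\Bigl((t+1)r_1+\sum_{d=2}^k(r_d-r_1)N_t^d(\pi)\Bigr).
\]
Suppose $\pi$ satisfies the inequalities of the theorem, one of them strictly. The counts at time $t$ have the same total under both policies, so some inequality with $d\ge2$ is strict. As $r_d>r_1$ for all $d\ge 2$, we get $V^\pi>V^{\pi^*}$, contradicting optimality.
\end{proof}

If the goal pays only once, the same proof applies with $r_k$ replaced by $(1-\gamma)r_k$. This still exceeds $r_1$, because $r_1<r_k\le0$.

\section{A Counterexample for First Visits}\label{apdx:example}

Take $k=4$, $\gamma=\frac12$, and $(r_1,r_2,r_3,r_4)=(-7,-3,-1,0)$. This is a Tiered Reward, since $-7<-6<-4<0$. Let $S_1$ consist of one unreachable state. From $s_0\in S_3$, the agent chooses between two deterministic routes, whose states lie in tiers $3,3,4$ and $3,2,4$. The returns are $-\frac32$ and $-\frac52$, so the optimal policy takes the first route.

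Both routes avoid tier $1$, first visit tier $3$ at time $0$, and first visit tier $4$ at time $2$. Only the second visits tier $2$. If $N_t^d$ counted first visits only, the second route would therefore satisfy every inequality in Theorem~\ref{thm:multi}, strictly for $d=2$ and $t\ge1$.

\end{document}
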